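\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage{amsmath}
\newcommand{\loc}{\operatorname{loc}}
\newcommand{\parent}{\operatorname{parent}}
\newcommand{\child}{\operatorname{child}}
\newcommand{\concat}{\operatorname{concat}}
\newcommand{\tref}{\operatorname{ref}}
\newcommand{\rt}{\mathit{root}}
\newcommand{\name}[1]{\langle #1\rangle}

\begin{document}
\mainmatter
\title{Parallel Query in the Suffix Tree\\ by Aligned Concatenation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We consider the search for a query string of length $m$ in a static indexed
text of length $n$ on CREW PRAM with $p$ processors, where $2\le p<2m$ and a
character fits in a word. Jekovec and Brodnik showed that $O(m\lg p)$ work,
$O(\frac mp\lg p)$ time and $O(n\lg p)$ space suffice in the worst case. We
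give a short proof of their theorem, which even yields $O(m)$ work and
$O(m/p+\lg p)$ time. It adds one dictionary to the ordinary suffix tree,
rests on one counting argument, and uses no string fingerprints. A separate
refinement reduces the space to $O(n)$.
\keywords{parallel pattern matching, suffix tree, PRAM}
\end{abstract}

\section{Introduction}

A text index is built once for a text of length $n$ and is then used to count
and locate the occurrences of many patterns. The suffix tree
\cite{McCreight1976} answers a query of length $m$ by a walk of $O(m)$ steps
from the root. Since each step depends on the previous one, it is not clear
how $p$ processors should share the walk.

Jekovec and Brodnik \cite{Jekovec2015} first solved this problem in the suffix
trie. They search for pieces of the query separately and join the results
using a dictionary from pairs of nodes to nodes, which takes quadratic space.
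Their main theorem achieves $O(n\lg p)$ space with $O(\frac mp\lg p)$ time and
$O(m\lg p)$ work. Its proof builds $\lg p$ layers of suffix trees over
interleaved subsequences of the text and merges entire paths from layer to
layer. Fischer, K\"oppl and Kurpicz \cite{Fischer2016} obtained linear space
and $O(m/p+\lg p+\lg\lg p\cdot\lg\lg n)$ time by merging suffix array
intervals, using heavy paths and $y$-fast tries. The simplest earlier solution
we know of is due to Christiansen and Farach-Colton \cite{Christiansen2016}.
They look up prefixes of the query by their Karp--Rabin fingerprints
\cite{Karp1987} and, after randomized preprocessing, reach $O(m)$ work and
$O(\lg m)$ time in linear space. Besides a hash table and a final comparison
with the text, a proof by fingerprints needs a hash function that composes
under concatenation, a probabilistic analysis of its collisions, and a parallel
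prefix computation.

In this paper we show that the hash table and the final comparison are enough.
We return to the dictionary of pairs and change two things. First, we append a
string $Y$ to a string $X$ only if $|Y|$ is a power of two that divides $|X|$.
Second, we store nothing if $X$ and $XY$ end on the same edge of the suffix
tree, so a failed probe means ``stay on this edge''. At most one record then
remains for each edge and each power of two.

Several ingredients are borrowed. Naming blocks of doubling lengths goes back
to Karp, Miller and Rosenberg \cite{Karp1972}. Our query has the same outline
as the on-line search of Apostolico et al.\ \cite{Apostolico1988}, who name the
blocks of the pattern bottom-up and then descend with blocks of decreasing
length. They keep a naming table and an intermediate tree for each block
length, and our dictionary replaces all of these. Checking the answer only at
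the end is the principle of the Patricia tree \cite{Morrison1968}. The depths
at which our records end occur as the lengths of handles and pseudohandles in
the z-fast tries of Belazzougui et al.\ \cite{Belazzougui2010}, and
Section~\ref{sec:linear} adapts their binary search.

As in \cite{Jekovec2015}, the model is CREW PRAM, $p$ is a power of two with
$2\le p<2m$, space is counted in words, and the time to build the index is not
counted. Any other number of processors in this range can be rounded down to a
power of two. Queries are deterministic and all bounds hold in the worst case.
We present:
\begin{enumerate}
\item A complete proof of the main theorem of \cite{Jekovec2015}, with
  $O(n\lg p)$ space and with the better bounds of $O(m)$ work and
  $O(m/p+\lg p)$ time (Section~\ref{sec:main}).
\item A refinement with the same work and time in $O(n)$ space
  (Section~\ref{sec:linear}). The first result does not depend on it.
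\end{enumerate}
In view of \cite{Christiansen2016}, these bounds are not new. The contribution
is the elementary proof.

\section{Notation and Preliminaries}

The text $T$ has $n$ characters and the query $Q$ has $m$. We assume $m\le n$,
since a longer query is rejected at once. A word can hold a character or a
position in the text. Positions start at $1$, and $X[i,j]$ is the substring of
$X$ from position $i$ to position $j$, which is empty if $i>j$. Work is the
total number of operations executed.

\subsection{Suffix Tree}

The \emph{suffix tree} is the path compressed trie of the suffixes of $T\$$,
where $\$$ is a new character. It has at most $2n$ nodes besides the root. The
\emph{label} of a node $\omega$ is the string spelled on the path from the root
to $\omega$. Each node stores the length $|\omega|$ of its label, a position
$\tref(\omega)$ at which the label occurs, and the interval that its leaves
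occupy in the left-to-right array of all leaves. We write $\child(\omega,c)$
for the child of $\omega$ whose edge starts with $c$. If there is none, we set
$\child(\omega,c)=\omega$.

The \emph{locus} $\loc(X)$ of a substring $X$ of $T$ is the highest node whose
label starts with $X$. The locus of the empty string is the root. A
\emph{query} must return $\loc(Q)$ or report that $Q$ does not occur. The
occurrences of $Q$ are the leaves below $\loc(Q)$, so the stored interval gives
their number $occ$ in constant time and lists them in $O(1+occ/p)$ time.

If $X$ is a prefix of a substring $Z$, then $\loc(X)$ is the first node on the
path to $\loc(Z)$ whose label has length at least $|X|$. We use this in the
following form.

\begin{property}\label{prop:locus}
Let $Z$ be a nonempty substring of $T$, let $\omega=\loc(Z)$ and
$d=|\parent(\omega)|$. Then $d<|Z|\le|\omega|$. A prefix $X$ of $Z$ has
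$\loc(X)\ne\omega$ if and only if $|X|\le d$, and in that case
$|\loc(X)|\le d$.
\end{property}

The \emph{name} of a substring $X$ is the pair $\name{X}=(\loc(X),|X|)$. It
takes two words. It determines $X$, which consists of the first $|X|$
characters of the label of $\loc(X)$.

\subsection{Perfect Hash Dictionary}

A static set of $k$ records, with keys and values of $O(1)$ words, can be
stored in $O(k)$ space so that a probe returns the value of a key, or reports
its absence, in $O(1)$ worst case time \cite{Fredman1984}. A probe only reads
the table, so all processors may probe at once. We also use such a table to
evaluate $\child$ in constant time and $O(n)$ space.

\section{Parallel Query in the Suffix Tree}
\label{sec:main}

We first show how to compute $\name{XY}$ from $\name{X}$ and $\name{Y}$ when
the two lengths are suitably related. Then we assemble $\name{Q}$ from single
characters using only such concatenations.

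\subsection{Preprocessing}

\begin{definition}\label{def:aligned}
A pair of strings $(X,Y)$, where $X$ may be empty, is \emph{aligned} if $XY$ is
a substring of $T$ and $|Y|$ is a power of two that divides $|X|$. An aligned
pair is \emph{branching} if $\loc(XY)\ne\loc(X)$.
\end{definition}

The index consists of the text, its suffix tree, and a dictionary $D$ with the
record
\[
  (\name{X},\name{Y})\rightarrow\loc(XY)
\]
for every branching pair with $|Y|\le p$. Since names determine strings,
different pairs have different keys. The following lemma bounds the number of
records.

\begin{lemma}\label{lem:count}
For every node $\omega$ other than the root and every power of two $s$, at most
one branching pair $(X,Y)$ has $\loc(XY)=\omega$ and $|Y|=s$.
\end{lemma}
\begin{proof}
Let $d=|\parent(\omega)|$. Property~\ref{prop:locus} gives $|X|\le d<|X|+s$.
As $s$ divides $|X|$, we get $|X|=s\lfloor d/s\rfloor$. Thus both lengths are
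determined, and so are both strings, because $XY$ is a prefix of the label of
$\omega$. \qed
\end{proof}

For arbitrary nodes $\alpha,\beta$ and lengths $a,b$, one probe computes
\[
  \concat\bigl((\alpha,a),(\beta,b)\bigr)=
  \begin{cases}
    (\omega,a+b) & \text{if $D$ maps $((\alpha,a),(\beta,b))$ to $\omega$,}\\
    (\alpha,a+b) & \text{if this key is absent.}
  \end{cases}
\]

\begin{lemma}\label{lem:concat}
If $(X,Y)$ is aligned and $|Y|\le p$, then
$\concat(\name{X},\name{Y})=\name{XY}$.
\end{lemma}
\begin{proof}
If the pair is branching, the probe returns $\loc(XY)$. Otherwise its key is
absent and $\loc(XY)=\loc(X)$. \qed
\end{proof}

\subsection{Query}

For a power of two $s$ and $1\le j\le\lfloor m/s\rfloor$, we call
$Q_{s,j}=Q[(j-1)s+1,js]$ a \emph{block}. Algorithm~\ref{alg:query} computes the
names of all blocks of length at most $p$ in parallel. A single processor then
reads $Q$ from left to right, always taking the longest of these blocks that
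fits. Finally, the result is checked against the text.

\begin{algorithm}[htb]
\KwIn{query string $Q$, index of $T$, number of processors $p$}
\ForPar{$j\in\{1,\ldots,m\}$}{
  $A_1[j]\leftarrow(\child(\rt,Q[j]),1)$\;
}
\For(\tcp*[f]{naming}){$s=2,4,\ldots,p$}{
  \ForPar{$j\in\{1,\ldots,\lfloor m/s\rfloor\}$}{
    $A_s[j]\leftarrow\concat(A_{s/2}[2j-1],A_{s/2}[2j])$\;
  }
}
$(\omega,\ell)\leftarrow(\rt,0)$\;
\For(\tcp*[f]{descent}){$s=p,p/2,\ldots,1$}{
  \While{$\ell+s\le m$}{
    $(\omega,\ell)\leftarrow\concat((\omega,\ell),A_s[\ell/s+1])$\;
  }
}
\If(\tcp*[f]{check}){$Q$ occurs in $T$ at position $\tref(\omega)$}{
  \Return{$\omega$}\;
}
\Return{``no occurrence''}\;
\caption{Parallel query by aligned concatenation.}
\label{alg:query}
\end{algorithm}

\paragraph{Correctness.}
Suppose $Q$ occurs in $T$. Then so does every substring of $Q$. In particular,
$A_1[j]=\name{Q_{1,j}}$, and the two halves of any longer block form an aligned
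pair. Lemma~\ref{lem:concat} and induction on $s$ give
$A_s[j]=\name{Q_{s,j}}$. During the descent $s$ divides $\ell$, because $\ell$
is a sum of powers of two that are at least $s$. Hence the pair
$(Q[1,\ell],Q_{s,\ell/s+1})$ is aligned, and by Lemma~\ref{lem:concat} every
step preserves $(\omega,\ell)=\name{Q[1,\ell]}$. The descent ends with
$\ell=m$, so $\omega=\loc(Q)$ and the check succeeds.

Suppose $Q$ does not occur. Each call to $\concat$ still returns some node and
the sum of the two lengths. The algorithm therefore reaches the check after the
same number of steps, and the check fails.

\paragraph{Time and Work Complexity.}
The array $A_s$ has at most $m/s$ entries, each computed in constant time.
Processor $i$ writes the entries with $j\equiv i\pmod p$, so writes are
exclusive and the array is filled in $O(1+m/(sp))$ time. Summing over
$s=1,2,4,\ldots,p$ gives $O(m/p+\lg p)$ time and $O(m)$ work. The descent makes
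$\lfloor m/p\rfloor$ probes for $s=p$ and at most one for each smaller $s$. In
the check, each processor compares at most $\lceil m/p\rceil$ characters, where
a position beyond the text counts as a mismatch. The $p$ outcomes are combined
along a binary tree in $O(\lg p)$ time and $O(p)$ work. Since $p<2m$, the whole
query takes $O(m/p+\lg p)$ time and $O(m)$ work.

From $m/p>1/2$ and $\lg p\ge1$ we get $m/p+\lg p\le 3\frac mp\lg p$. So even if
idle processors are charged for every step, the cost is $O(m\lg p)$.

\paragraph{Space Complexity.}
No record points to the root, so by Lemma~\ref{lem:count} the dictionary has at
most $2n(1+\lg p)$ records. The text and the suffix tree take $O(n)$ space, and
a query needs $O(m+p)=O(n)$ temporary space. We have proved:

\begin{theorem}\label{thm:main}
For every text of length $n$ and every power of two $p\ge2$, there is an index
of $O(n\lg p)$ space that answers any query of length $m>p/2$ on CREW PRAM with
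$p$ processors in $O(m/p+\lg p)$ time and $O(m)$ work. In particular, the query
takes $O(\frac mp\lg p)$ time and $O(m\lg p)$ work.
\end{theorem}

This contains Theorem~3 of \cite{Jekovec2015}. Like the layered structure used
there, the index also serves any smaller power of two $p'$: we run
Algorithm~\ref{alg:query} with $p'$ in place of $p$ on the same dictionary.

\section{Parallel Query in Linear Space}
\label{sec:linear}

Two records per node suffice if the descent only has to reach the parent of
$\loc(Q)$. This is the idea of the z-fast trie \cite{Belazzougui2010}, which we
apply with names in place of hashed prefixes.

\subsection{Preprocessing}

We drop the restriction $|Y|\le p$. Instead, $D$ keeps the record of a
branching pair $(X,Y)$ with $s=|Y|$ exactly when
\begin{enumerate}
\item[(a)] $|X|=s$, or
\item[(b)] $2s$ divides $|X|$ and $|\loc(XY)|<|X|+2s$.
\end{enumerate}
We call the other branching pairs \emph{discarded}. The operation $\concat$ is
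defined as before, using the new dictionary.

\begin{lemma}\label{lem:two}
At most two records of the new dictionary point to any node $\omega$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:count}, it suffices to show that each of (a) and (b)
determines $s$. Let $d=|\parent(\omega)|$, so that
$|X|\le d<|X|+s\le|\omega|$. In case (a), $s$ is the power of two with
$s\le d<2s$. In case (b), the set $\{d+1,\ldots,|\omega|\}$ contains the
multiple $|X|+s$ of $s$. It also lies strictly between $|X|$ and $|X|+2s$,
which are consecutive multiples of $2s$. So $s$ is the largest power of two
that has a multiple in this set. \qed
\end{proof}

A discarded pair can be recognized from the result. Let $(X,Y)$ be aligned and
let $(\omega',\ell')=\concat(\name{X},\name{Y})$. If the pair is not discarded,
the proof of Lemma~\ref{lem:concat} gives $(\omega',\ell')=\name{XY}$, so
$\ell'\le|\omega'|$. If it is discarded, then $\omega'=\loc(X)\ne\loc(XY)$, so
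$|\omega'|<|XY|=\ell'$ by Property~\ref{prop:locus}.

\subsection{Query}

Let $M$ be the largest power of two not exceeding $m$. We run the naming phase
of Algorithm~\ref{alg:query} up to $s=M$, replace the descent by
Algorithm~\ref{alg:descent}, and keep the check. A query that does not occur is
again rejected by the check. If $Q$ occurs, then $A_s[j]=\name{Q_{s,j}}$ as
before, since by (a) no pair of equally long strings is discarded.

\begin{algorithm}[htb]
$(\omega,\ell)\leftarrow(\rt,0)$\;
\For{$s=M,M/2,\ldots,1$}{
  \If{$\ell+s\le m$}{
    $(\omega',\ell')\leftarrow\concat((\omega,\ell),A_s[\ell/s+1])$\;
    \If{$\ell'\le|\omega'|$}{
      $(\omega,\ell)\leftarrow(\omega',\ell')$\;
    }
  }
}
\If{$|\omega|<m$}{
  $\omega\leftarrow\child(\omega,Q[|\omega|+1])$\;
}
\caption{The descent with two records per node.}
\label{alg:descent}
\end{algorithm}

\begin{lemma}\label{lem:descent}
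If $Q$ occurs in $T$, then Algorithm~\ref{alg:descent} ends with
$\omega=\loc(Q)$.
\end{lemma}
\begin{proof}
At the start of iteration $s$, the length $\ell$ is a multiple of $2s$. So the
pair that we try is aligned, and it is accepted exactly when it is not
discarded. Therefore $(\omega,\ell)=\name{Q[1,\ell]}$ throughout the loop.

Let $\alpha=\loc(Q)$ and $d=|\parent(\alpha)|$. Initially $d<m<2M$. We show
that if $d<\ell+2s$ before iteration $s$, then $d<\ell+s$ after it. This is
clear if $d<\ell+s$ holds already. Otherwise $\ell+s\le d<m$, and
Property~\ref{prop:locus} gives $|\loc(Q[1,\ell+s])|\le d<\ell+2s$. The pair
thus satisfies (b) and is not discarded, so $\ell$ grows by $s$, as required.

After the loop we have $d\le\ell\le m$. If $\ell>d$, then $\omega=\alpha$ and
$|\omega|\ge m$, so $\omega$ is not changed. If $\ell=d$, then
$\omega=\parent(\alpha)$ and $|\omega|<m$, so the last line moves to $\alpha$.
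\qed
\end{proof}

\paragraph{Time and Work Complexity.}
There are now $1+\lg M$ arrays, with at most $2m$ entries in total, and the
descent makes $O(1+\lg M)$ probes. Since $\lg M\le\lg p+\lg(m/p)\le\lg p+m/p$,
the query still takes $O(m/p+\lg p)$ time and $O(m)$ work.

\paragraph{Space Complexity.}
By Lemma~\ref{lem:two} the dictionary has at most $4n$ records, and it no
longer depends on $p$. Everything else takes $O(n)$ space as before.

\begin{theorem}\label{thm:linear}
For every text of length $n$ there is an index of $O(n)$ space that, for every
power of two $p\ge2$, answers any query of length $m>p/2$ on CREW PRAM with $p$
processors in $O(m/p+\lg p)$ time and $O(m)$ work.
\end{theorem}

\section{Conclusion}

We have derived the theorem of Jekovec and Brodnik from one observation: for
each block length, at most one aligned concatenation enters a given edge of the
suffix tree. Storing these concatenations for block lengths up to $p$ takes
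$O(n\lg p)$ space and, for $2\le p<2m$, gives queries in $O(m/p+\lg p)$ time
and $O(m)$ work. Keeping two well chosen concatenations per edge makes the
space linear. The records involve no random choices, so with a deterministically
built hash table \cite{Ruzic2008} the entire index is deterministic.

We have not analysed the cost of building the index. We also rely on concurrent
reads, since many processors may probe the same cell of the dictionary. It
would be interesting to know whether an equally short argument gives the same
bounds on EREW PRAM.

\end{document}
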